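# The Price of Curvature in Nonconvex Federated Learning on Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for manifold-constrained learning usually access the client losses through Riemannian gradients. Suppose that the losses are $L$-smooth with Euclidean gradients bounded by $D$, the initial gap is $\Delta$, and the manifold is $2\gamma$-proximally smooth. Existing guarantees then require order $(L+D/\gamma)\Delta/\epsilon^2$ communication rounds to reach an $\epsilon$-stationary point. In this paper, we determine the optimal number of rounds up to an absolute constant, for small $\epsilon$ and small averaged noise. For $L=D=\Delta=1$ it is
$$\epsilon^{-2}+\min\{\gamma^{-2/3}\epsilon^{-5/3},\ \epsilon^{-3}\}.$$
The lower bound covers all randomized protocols, even with full knowledge of the manifold and arbitrarily many local steps. It is attained by algorithms that learn the normal component of the Euclidean gradient from tangential observations. Since Euclidean gradients give $O(\epsilon^{-2})$ rounds on every manifold, Riemannian gradients are a polynomially weaker oracle.

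## 1 Introduction

In federated learning (FL), clients train a shared model by alternating local computation with communication. Orthogonality and similar constraints lead to the problem
$$\min_{x\in\mathcal M\subset\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal M$ is a compact smooth submanifold and the local losses $f_i$ may differ arbitrarily.

Zhang, Hu, So and Johansson [1] solve (1) with Riemannian gradients, projections and drift-corrected local updates. Their effective step size is at most a constant times $\min\{1/L,\gamma/D\}$. Their guarantee therefore needs at least order $(L+D/\gamma)\Delta/\epsilon^2$ rounds, and they list its reliance on $\gamma$ as a limitation.

We ask how much of this cost is necessary. There are three obstacles. **(i)** The Riemannian smoothness constant can be of order $L+D/\gamma$, so the usual descent lemma leaves no room for improvement. **(ii)** The manifold is known to the algorithm, so a lower bound cannot hide information in its shape. **(iii)** On a compact manifold, a hard instance must conceal all critical points, including the maxima.

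### 1.1 Contributions

Define
$$B:=\frac{D^2}{\epsilon^2}+\frac{LD\Delta}{\epsilon^3},\qquad R_{\rm geo}:=\min\Big\{B,\ \Big(\frac{B\Delta^2}{\gamma^2\epsilon^2}\Big)^{1/3}\Big\}.\tag{2}$$

**1)** We prove that every randomized protocol with $n\ge2$ clients needs order $L\Delta/\epsilon^2+R_{\rm geo}$ rounds. The bound does not decrease with $n$ or with the number $\tau$ of local steps. It persists if clients also see loss values and Riemannian derivatives of all orders.

**2)** We give two algorithms that match this bound. The first uses only the stochastic Riemannian gradients available in [1] and has a noise floor of the same order. The second uses exact gradients and loss values, performs one projection per round, and never uses $\gamma$.

**3)** We separate Riemannian from Euclidean gradient information. For $L=D=\Delta=1$, the orders are as follows.

| | $\epsilon^{1/2}\le\gamma\le1$ | $\epsilon^2\le\gamma\le\epsilon^{1/2}$ | $\gamma\le\epsilon^2$ |
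|---|---|---|---|
| Guarantee of [1], at best | $\gamma^{-1}\epsilon^{-2}$ | $\gamma^{-1}\epsilon^{-2}$ | $\gamma^{-1}\epsilon^{-2}$ |
| **Optimal with Riemannian gradients** | $\epsilon^{-2}$ | $\gamma^{-2/3}\epsilon^{-5/3}$ | $\epsilon^{-3}$ |
| Projected Euclidean gradient | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

### 1.2 Related work

**Federated learning on manifolds.** Li and Ma [2] aggregate models through exponential maps, and [1] replaces these maps by projections. Later projection methods treat zeroth-order access [3], and privacy with partial participation [4]. The underlying $O(\epsilon^{-2})$ analysis of Riemannian gradient descent [5] absorbs the geometry into a smoothness constant. We know of no earlier result that improves the resulting linear dependence on $1/\gamma$ with Riemannian information alone, or that proves some dependence necessary.

**Lower bounds.** Carmon et al. [6] prove the Euclidean bound $\Omega(L\Delta/\epsilon^2)$, and we adapt their monotone chain. Splitting odd and even links between machines goes back to Arjevani and Shamir [7]. Hiding coordinates at random is standard [6, 8]. Patel et al. [9] give nonconvex federated lower bounds for zero-respecting methods. Hamaguchi, Marumo and Takeda [10] prove $\Omega(\epsilon^{-2})$ bounds on gradient and projection calls under convex constraints. Curvature-dependent lower bounds are known for geodesically convex problems [11, 12], where the obstruction is intrinsic negative curvature. Our bound concerns the embedding.

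**Online learning within optimization.** We borrow the use of a random point along each step from Cutkosky, Mehta and Orabona [13]. Jiang, Mokhtari and Patitucci [14] learn Hessian approximations online, with dimension-dependent guarantees. We learn a single bounded vector, using classical least-mean-squares and tracking arguments [15, 16].

## 2 Preliminaries

Further notation is collected in Appendix A.1.

### 2.1 Federated optimization on manifolds

Throughout, $\mathcal M$ is a compact $C^\infty$ submanifold without boundary, with the induced metric. Matrix variables are treated as vectors. Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$ and let $P_x^\perp=I-P_x$. The Riemannian gradient is $\operatorname{grad}f(x)=P_x\nabla f(x)$.

**Definition 2.1 (Protocol).** An $R$-round protocol knows $\mathcal M$, a starting point $x^1\in\mathcal M$ and all problem constants, and may use shared randomness. In each round, every client makes up to $\tau$ adaptive queries to its own loss at points of $\mathcal M$. The parties then exchange arbitrary messages. After round $R$, the server outputs $\hat x\in\mathcal M$.

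### 2.2 Proximal smoothness of $\mathcal M$

Let $\mathcal P_{\mathcal M}(x)$ denote a nearest point of $\mathcal M$ to $x$, chosen arbitrarily in case of ties.

**Assumption 2.2.** $\mathcal M$ is $2\gamma$-proximally smooth: the nearest point is unique whenever $\operatorname{dist}(x,\mathcal M)<2\gamma$.

**Normal inequality.** By [17, Theorem 4.18], Assumption 2.2 is equivalent to
$$\|P_x^\perp(y-x)\|\le\frac{\|y-x\|^2}{4\gamma}\qquad\text{for all }x,y\in\mathcal M.\tag{3}$$

**Lipschitz continuity.** Under Assumption 2.2, $\mathcal P_{\mathcal M}$ is 2-Lipschitz on $\{x:\operatorname{dist}(x,\mathcal M)\le\gamma\}$ [17, Theorem 4.8(8)].

## 3 Proposed algorithms

### 3.1 Algorithm description

Let $\Pi$ be the projection onto the ball of radius $D$ about the origin. To *collect a gradient at $x$*, the server broadcasts $x$, each client returns the mean of $\tau$ mini-batch Riemannian gradients at $x$, and the server averages the replies. This takes one round, with one vector sent each way.

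**Algorithm 1 (stochastic Riemannian gradients).** Input: $K,\ell,\delta,D,x^1$. Set $\nu^1=0$ and $\theta_0=0$. For $r=1,\dots,K$:

1. Collect a gradient $v^r$ at $x^r$, and set $g^r=v^r+P_{x^r}^\perp\nu^r$.
2. At the server, compute the curve $c:[0,1]\to\mathcal M$ given by
$$c(0)=x^r,\qquad c'=-\ell\,\frac{P_cg^r}{\sqrt{\|P_cg^r\|^2+\delta^2}}.$$
3. Set $x^{r+1}=c(1)$. Let $y^r$ be the value of $c$ at a uniformly random time.
4. Collect a gradient $w^r$ at $y^r$.
5. Set $\theta_r=\max\{\theta_{r-1},\|P_{y^r}P_{x^r}^\perp\|\}$ and
$$\nu^{r+1}=\Pi\big(\nu^r+\theta_r^{-2}P_{x^r}^\perp(w^r-P_{y^r}g^r)\big).$$
If $\theta_r=0$, set $\nu^{r+1}=\nu^r$ instead.

Output $\hat x=y^r$ for a uniformly random $r\in[K]$.

When exact loss values are available, a single projection can replace the curve.

**Algorithm 2 (exact values and Riemannian gradients).** Input: $L,D,\Delta,\epsilon,x^1$. Set $x=x^1$, $g=\operatorname{grad}f(x)$ and $\lambda=\lambda_0:=4L+\epsilon^2/\Delta$. Repeat:

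1. Set $y=\mathcal P_{\mathcal M}(x-g/\lambda)$ and $s=\|y-x\|$. Collect $f(y)$ and $\operatorname{grad}f(y)$. If $\|\operatorname{grad}f(y)\|\le\epsilon$, output $y$.
2. If $\lambda s>\epsilon/4$ and $f(y)\le f(x)-\lambda s^2/4$, *accept*:
$$g\leftarrow\operatorname{grad}f(y)+\Pi(P_y^\perp g),\qquad x\leftarrow y,\qquad\lambda\leftarrow\max\{\lambda/2,\lambda_0\}.$$
3. Otherwise *reject*. If $\lambda s>\epsilon/4$, set $w=y-x$ and $\beta=\lambda s^2/8$. If not, set $w=\operatorname{grad}f(y)/\|\operatorname{grad}f(y)\|$ and $\beta=\epsilon/2$. Update
$$g\leftarrow g+\beta\,\frac{P_x^\perp w}{\|P_x^\perp w\|^2},\qquad\lambda\leftarrow2\lambda.$$

### 3.2 Algorithm intuition and innovations

**1) The curvature term comes from one unknown vector.** Near $x$ we have $\operatorname{grad}f(y)=P_y\nabla f(x)+O(L\|y-x\|)$. The map $y\mapsto P_y$ is known, so only $P_x^\perp\nabla f(x)$ is missing. Both algorithms estimate it.

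**2) Wrong predictions are informative.** Over a distance $\ell$, tangent spaces turn by $O(\theta)$, where $\theta=\min\{1,\ell/\gamma\}$. A prediction error $\epsilon$ thus reveals an error of order at least $\epsilon/\theta$ in the estimate. Correcting it lowers the squared error by order $\epsilon^2/\theta^2$.

**3) The unknown vector moves slowly.** A descent path of slope $\epsilon$ has length at most $\Delta/\epsilon$. The total squared error to be corrected is therefore $O(D^2+DL\Delta/\epsilon)=O(B\epsilon^2)$. Balancing $\Delta/(\epsilon\ell)$ descent steps against $\theta^2B$ corrections gives (2).

## 4 Analysis

We use the assumptions of [1], whose constants $\hat L$ and $D_f$ are our $L$ and $D$.

**Assumption 4.1.** Each $f_i$ is an average of sample losses whose Euclidean gradients are $L$-Lipschitz on $\operatorname{conv}(\mathcal M)$ and have norm at most $D$ on $\mathcal M$. Moreover, $f(x^1)-\min_{\mathcal M}f\le\Delta$.

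**Assumption 4.2.** Mini-batches of size $b$ are drawn independently. Their Riemannian gradients are unbiased and have variance at most $\sigma^2/b$.

**Theorem 4.3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $L\ge0$, $D,\Delta,\gamma>0$, $n\ge2$, $\tau\ge1$, and
$$0<\epsilon\le c\min\{D,\ D^3/(L\Delta)\}.$$
Suppose that an $R$-round protocol achieves $\mathbb E\|\operatorname{grad}f(\hat x)\|\le\epsilon$ on every instance, in every dimension, that satisfies Assumptions 2.2 and 4.1. Then
$$R+1\ge c\Big(\frac{L\Delta}{\epsilon^2}+R_{\rm geo}\Big).$$
This holds even if $\sigma=0$ and a query at $x$ returns the germ of $f_i|_{\mathcal M}$ at $x$.

**Theorem 4.4 (Stochastic upper bound).** Under Assumptions 2.2, 4.1 and 4.2, let $\theta=\min\{1,\ell/(2\gamma)\}$. Algorithm 1 uses $2K$ rounds and satisfies
$$\mathbb E\|\operatorname{grad}f(\hat x)\|\le\frac{\Delta}{\ell K}+\delta+4L\ell+4\theta\sqrt{\frac{D^2}{K}+DL\ell}+\frac{6\sigma}{\sqrt{n\tau b}}.\tag{4}$$
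If $\delta=\epsilon/5$, $\ell=5\Delta/(\epsilon K)$ and $K\ge100L\Delta/\epsilon^2+2000R_{\rm geo}$, the right side is at most $4\epsilon/5+6\sigma/\sqrt{n\tau b}$.

**Theorem 4.5 (Deterministic upper bound).** Under Assumptions 2.2 and 4.1, Algorithm 2 outputs a point with $\|\operatorname{grad}f\|\le\epsilon$ after $O(1+L\Delta/\epsilon^2+R_{\rm geo})$ rounds and projections.

**Theoretical contributions.** In the range of Theorem 4.3, the bounds match whenever $\sigma/\sqrt{n\tau b}\le\epsilon/30$. Up to a constant, this is the whole noise regime in which [1] guarantees accuracy $\epsilon$. For fixed problem constants, $R_{\rm geo}=O(\epsilon^{-5/3})$, so the geometry leaves the leading term. Two clients can simulate one centralized query per round, so the same formula gives the oracle complexity of centralized Riemannian optimization.

The optimization term in [1] is of order $1/(\sqrt n\,\eta\tau R)$, where $\eta$ is the local step size. However, the step-size condition there requires $\tilde\eta:=\sqrt n\,\eta\tau\le\gamma/(6D)$. Theorem 4.3 shows that no protocol can turn this into a worst-case speedup in $n$ or $\tau$.

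Under that condition, a sharper analysis of the algorithm in [1] cannot reach our rate either. Take a circle of radius $\Delta/(2\epsilon)\ge2\gamma$ in $\mathbb R^3$. Give all clients the same linear loss, whose gradient has norm $D$ and an in-plane component of norm $2\epsilon$. Start at a steepest point. Every $\epsilon$-stationary point is at distance at least $\Delta/(2\epsilon)$, while a round moves the projected model by at most $4\tilde\eta\epsilon$. At least $3D\Delta/(4\gamma\epsilon^2)$ rounds are needed.

For comparison, we recall the standard argument for Euclidean gradients (cf. [18]). The step $y=\mathcal P_{\mathcal M}(x-\nabla f(x)/(2L))$ satisfies $f(y)\le f(x)-\frac L2\|y-x\|^2$ and $\|\operatorname{grad}f(y)\|\le3L\|y-x\|$. Hence $O(1+L\Delta/\epsilon^2)$ rounds suffice for every $\gamma$. The term $R_{\rm geo}$ is the cost of not observing the normal component.

## 5 Conclusions and limitations

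We have determined how the round complexity of FL with Riemannian gradients depends on proximal smoothness. The linear dependence on $1/\gamma$ improves to a $2/3$ power and then saturates at order $\epsilon^{-3}$. No further improvement is possible over this class.

**Limitations.** The hard manifolds are constructed for the purpose. Their dimension is polynomial in $n$, $\tau$ and the round bound, and their diameter is not fixed. A particular manifold, such as the Stiefel manifold, may be easier. The optimal complexity for $\sigma/\sqrt{n\tau b}\gg\epsilon$ is not settled here. Algorithm 1 assumes that the server integrates a known vector field, and it controls the first moment of the gradient norm rather than the second. Algorithm 2 may project points outside the tube of uniqueness. We report no experiments.

## A Appendix

### A.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of linear maps. The first and second derivatives of a map $h$ in direction $v$ are $\mathrm dh[v]$ and $\mathrm d^2h[v,v]$. The standard basis vectors are $\mathbf e_p$. The letter $C$ denotes absolute constants.

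We fix four $C^\infty$ functions on $\mathbb R$:

- $\alpha$ is odd and nondecreasing, with $\alpha=0$ on $[0,\frac12]$ and $\alpha=1$ on $[0.7,\infty)$. Note that $|\alpha|$ is also smooth.
- $\chi$ is even and $[0,1]$-valued, with $\chi=0$ on $[0,0.7]$ and $\chi=1$ on $[0.8,\infty)$.
- $\psi$ is odd and nondecreasing, with $\psi=0$ on $[0,\frac12]$ and $\psi'\ge1+12\max|\chi'|$ on $[0.7,0.8]$.
- $\omega$ is convex, with $\omega=0$ on $(-\infty,1]$ and $\omega(t)=t-\frac32$ on $[2,\infty)$. Thus $0\le\omega'\le1$.

For $u\in\mathbb R^m$, put $\pi(u)=u/\sqrt{3/2+\omega(\|u\|^2)}$. Then $\|\pi(u)\|\le1$, and $\pi(u)=u/\|u\|$ when $\|u\|^2\ge2$. The first two derivatives of $\pi$ are bounded independently of $m$. Differentiation gives
$$\frac{\partial\pi_p}{\partial u_p}=\frac{1-\omega'(\|u\|^2)\pi_p^2}{\sqrt{3/2+\omega(\|u\|^2)}}\ge\frac{1-\pi_p^2}{4}\qquad\text{if }\|u\|\le4.\tag{5}$$

### A.2 Preliminary lemmas

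The first lemma is a standard consequence of proximal smoothness.

**Lemma A.1.** If $x,y\in\mathcal M$ are joined in $\mathcal M$ by a curve of length at most $\ell$, then $\|P_x-P_y\|\le\ell/(2\gamma)$. For all $x,y\in\mathcal M$, we have $\|P_x-P_y\|\le\min\{1,\|x-y\|/\gamma\}$.

*Proof.* Letting $y\to x$ in (3) bounds the second fundamental form by $\|\mathrm{II}(v,v)\|\le\|v\|^2/(2\gamma)$. By symmetry, $\|\mathrm{II}(v,w)\|\le\|v\|\|w\|/(2\gamma)$. Along a curve $c$, the derivative of $P_c$ is symmetric, exchanges the tangent and normal spaces, and sends a tangent vector $w$ to $\mathrm{II}(c',w)$. Its norm is therefore at most $\|c'\|/(2\gamma)$, which gives the first claim.

Two orthogonal projectors differ by at most 1 in norm. If $\|x-y\|<\gamma$, projecting the segment $[x,y]$ onto $\mathcal M$ gives a curve of length at most $2\|x-y\|$. The second claim follows. ∎

The next lemma switches between many stages without increasing the smoothness constant.

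**Lemma A.2.** For $s\in\mathbb R^S$, put $\chi_k=\chi(s_k)$ for $k<S$, put $\chi_S=0$, and let
$$G_k(s)=(1-\chi_k)\prod_{l<k}\chi_l.$$
Then $G(s)$ is a probability vector, $\|\mathrm dG[v]\|_1\le C\|v\|$, and $\|\mathrm d^2G[v,v]\|_1\le C\|v\|^2$.

*Proof.* The vector $G$ is the law of the first failure in independent trials with success probabilities $\chi_k$. It is multilinear in these probabilities. For $j<k<S$,
$$\Big\|\frac{\partial G}{\partial\chi_k}\Big\|_1\le2\prod_{l<k}\chi_l,\qquad\Big\|\frac{\partial^2G}{\partial\chi_j\partial\chi_k}\Big\|_1\le2\prod_{l<k,\,l\ne j}\chi_l,$$
and the first bound also holds for $k=1$. Since $1-\chi$ is nonnegative and has bounded second derivative, $(\chi')^2\le C(1-\chi)$. Hence
$$\sum_k\|\partial_{s_k}G\|_1^2\le C\sum_k(1-\chi_k)\prod_{l<k}\chi_l\le C,$$
$$\sum_{j<k}\|\partial_{s_j}\partial_{s_k}G\|_1^2\le C\sum_{j<k}(1-\chi_j)(1-\chi_k)\prod_{l<k,\,l\ne j}\chi_l\le C.$$
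The last summand is the probability that the first two failures occur at $j$ and $k$. Finally, $\|\partial_{s_k}^2G\|_1\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Theorem 4.3

The instance has $S$ stages, each a chain of $T$ links. The manifold has a coordinate for every possible link, and the ambient gradient selects the actual links. Selecting all $ST$ links at once could violate the bound $D$. We therefore activate one stage at a time and switch stages over a distance $\rho$. The links grow geometrically near the end of each stage so as to reach this scale.

**The manifold.** Fix integers $S,T\ge1$ and a length $\rho>0$. Set
$$m=8n\tau(ST)^2,\qquad\ell=\rho/T,\qquad\rho_j=\max\{\ell,2^{j-T}\rho\},\qquad\Gamma=8\gamma+700\rho\sqrt S.$$
Then $\rho_{j-1}\le\rho_j\le2\rho_{j-1}$, $\rho_T=\rho$ and $\sum_{j=1}^T\rho_j\le3\rho$.

Identify $(k,j)\in[S]\times[T]$ with $J=(k-1)T+j$, and write $\rho_J$ for its radius $\rho_j$. Let $u=(u_J)_{J\le ST}$ with $u_J\in\mathbb R^m$, and put $\bar u_J=\pi(u_J/\rho_J)$. The additional symbol $\bar u_{k,0}$ denotes the constant vector $\mathbf e_1$. Applying $\alpha$ and $|\alpha|$ coordinatewise, define
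$$\Phi_{k,j}(u)=\rho_j\big(\alpha(\bar u_{k,j-1}),\ |\alpha|(\bar u_{k,j-1})\otimes\bar u_{k,j}\big),\qquad\Phi=(\Phi_J)_J.$$

To exclude stationary points far from the chain, define
$$Q=\Big\{u:\sum_J\omega\Big(\frac{\|u_J\|^2}{2\rho_J^2}\Big)\le\frac12\Big\},\qquad q(u)=\ell\,\omega\Big(\frac{\operatorname{dist}(u,Q)}{\ell}\Big),\qquad Z(u,z)=z\Big(2-\frac{q(u)}{\Gamma}\Big),$$
where $z\in\mathbb R$. Points of $Q$ satisfy $\|u_J\|\le2\rho_J$, and $\sum_J\rho_J^2\le3S\rho^2$. Thus
$$\operatorname{dist}(u,Q)\le2\ell\quad\Longrightarrow\quad\|u_J\|\le4\rho_J\ \text{ for all }J,\quad\|u\|\le\Gamma/100.\tag{6}$$

**Lemma A.3.** The function $q$ is smooth, with $0\le q(u)\le\|u\|$, $\|\nabla q\|\le1$ and $\|\nabla^2q\|\le C/\ell$. Moreover, $\mathrm d\bar u_J[\nabla q]=0$ for every $J$.

*Proof.* The function defining $Q$ is smooth, convex, coercive and zero at the origin. So $Q$ is a compact convex body with smooth boundary that contains $0$. Outside $Q$, the distance function is smooth, its gradient has norm one, and its Hessian has norm at most $1/\operatorname{dist}(u,Q)$. Since $q=0$ when the distance is at most $\ell$, the bounds follow.

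Let $u\notin Q$ have nearest point $u'\in Q$. Then $u-u'$ is a positive multiple of the gradient of the defining function at $u'$. Its $J$th block is a nonnegative multiple of $u'_J$, and it vanishes unless $\|u'_J\|^2>2\rho_J^2$. Hence any nonzero block of $\nabla q(u)$ is parallel to $u_J$, and in that case $\|u_J\|^2>2\rho_J^2$. In this region, $\bar u_J$ is constant along rays. ∎

Write $y=(u,z)$ and $\Psi(y)=(\Phi(u),Z(y))$. Let $\Sigma$ be the sphere $\|y\|=\Gamma$.

**Lemma A.4.** There is an absolute constant $C_1\ge1$ such that, for $\kappa=\min\{1,\ell/\gamma\}/(4C_1)$, we have $\|\kappa\,\mathrm d\Psi\|\le1$ on $\Sigma$, and the compact smooth manifold
$$\mathcal M=\{(y,\kappa\Psi(y)):y\in\Sigma\}$$
satisfies Assumption 2.2.

*Proof.* The coordinatewise maps $\alpha$ and $|\alpha|$ vanish at $0$. Their first two derivatives are bounded independently of $m$, because $\|v\|_4\le\|v\|$. The product and chain rules, with $\rho_j\le2\rho_{j-1}$, give
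$$\|\mathrm d\Phi_{k,j}[v]\|\le C(\|v_{k,j-1}\|+\|v_{k,j}\|),\qquad\|\mathrm d^2\Phi_{k,j}[v,v]\|\le\frac C\ell\big(\|v_{k,j-1}\|^2+\|v_{k,j}\|^2\big),\tag{7}$$
where $v_{k,0}=0$. Together with Lemma A.3, this yields $\|\mathrm d\Psi\|\le C_1$ and $\|\mathrm d^2\Psi[v,v]\|\le C_1\|v\|^2/\ell$ on the ball $\|y\|\le\Gamma$.

Take $y,y'\in\Sigma$ and let $h=\|y'-y\|$. Let $v$ be the projection of $y'-y$ onto $T_y\Sigma$, so that $\|y'-y-v\|=h^2/(2\Gamma)$. The vector $(v,\kappa\,\mathrm d\Psi(y)[v])$ is tangent to $\mathcal M$. By Taylor's theorem, it differs from the chord between the two lifted points by at most
$$\frac{h^2}{2\Gamma}+\kappa C_1\Big(\frac{h^2}{2\Gamma}+\frac{h^2}{2\ell}\Big)\le\frac{h^2}{\Gamma}+\frac{h^2}{8\gamma}\le\frac{h^2}{4\gamma}.$$
The chord has length at least $h$, so (3) holds. ∎

**The losses.** Choose hidden indices $p_J\in[m]$, and set $p_{k,0}=1$. Put
$$t_{k,j}=(\bar u_{k,j})_{p_{k,j}},\qquad s_k=t_{k,T},\qquad a_{k,j}=(\mathbf e_{p_{k,j-1}},\ \mathbf e_{p_{k,j-1}}\otimes\mathbf e_{p_{k,j}}).$$
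Thus $t_{k,0}=1$. Link $(k,j)$ is the function
$$\langle a_{k,j},\Phi_{k,j}(u)\rangle=\rho_j\big(\alpha(t_{k,j-1})+|\alpha(t_{k,j-1})|\,t_{k,j}\big),\tag{8}$$
whose absolute value is at most $2\rho_j$.

Let $n_J$ be the number of clients whose index has the parity of $J$. Set $\mu_{iJ}=n/n_J\le3$ if $i\equiv J\pmod2$, and $\mu_{iJ}=0$ otherwise. Write ambient points as $(u,z,w,w_0)$, so that $w=\kappa\Phi(u)$ and $w_0=\kappa Z(u,z)$ on $\mathcal M$. Define
$$h_{ik}(w)=\frac1\kappa\sum_{j=1}^T\mu_{i,(k,j)}\langle a_{k,j},w_{k,j}\rangle,\qquad\tilde f_i=\sum_{k=1}^SG_k(s)\,h_{ik}(w)+\rho\sum_{k<S}\psi(s_k)+\frac{w_0}{\kappa}.$$
Let $W_i(y)=\tilde f_i(y,\kappa\Psi(y))$. The average of the $W_i$ is $W=F+Z$, where
$$F(u)=\sum_kG_k(s)H_k+\rho\sum_{k<S}\psi(s_k)$$
and $H_k$ is the sum of the links of stage $k$. Note that $|H_k|\le6\rho$.

We use two families of instances, in which all samples of a client have the same loss.

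- **Family I** has manifold $\mathcal M$ and losses $f_i=100\epsilon\tilde f_i$.
- **Family II** has manifold $\Sigma$ and losses $f_i=100\epsilon W_i$. It satisfies Assumption 2.2 because $\Gamma\ge2\gamma$.

The starting point is $y^1=(0,-\Gamma)$, or its lift to $\mathcal M$. Neither the manifold nor the starting point depends on the hidden indices.

**Lemma A.5.** There is an absolute constant $C_0\ge1$ with the following property. Let $\bar\epsilon=C_0\epsilon$ and $Y=\max\{\sqrt T,\ T^{3/2}\gamma/\rho\}$. Then Assumption 4.1 holds with these constants:

| | gap | gradient bound | smoothness |
|---|---|---|---|
| Family I | $\bar\epsilon\rho S$ | $\bar\epsilon\max\{\sqrt S,Y\}$ | $\bar\epsilon Y/\rho$, and $0$ if $S=1$ |
| Family II | $\bar\epsilon\rho S$ | $\bar\epsilon\max\{\sqrt S,\sqrt T\}$ | $\bar\epsilon T/\rho$ |

*Proof.* On $\Sigma$ we have $Z\ge-2\Gamma=Z(y^1)$ and $|F|\le C\rho S$. This bounds the gap.

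The $s_k$ depend on disjoint blocks of $u$, with first derivatives at most $C/\rho$ and second derivatives at most $C/\rho^2$. By Lemma A.2, $G$ satisfies, as a function of $u$,
$$\|\mathrm dG[v]\|_1\le C\|v\|/\rho,\qquad\|\mathrm d^2G[v,v]\|_1\le C\|v\|^2/\rho^2.\tag{9}$$
Likewise, $\rho\sum_{k<S}\psi(s_k)$ has gradient norm at most $C\sqrt S$ and Hessian norm at most $C/\rho$.

Consider Family I. Each $h_{ik}$ is linear, with gradient norm at most $C\sqrt T/\kappa\le CY$. It satisfies $|h_{ik}|\le18\rho$ on $\mathcal M$, and hence on $\operatorname{conv}(\mathcal M)$. Since $G$ is a probability vector, the product rule and (9) give
$$\|\nabla\tilde f_i\|\le C(\sqrt S+Y),\qquad\|\nabla^2\tilde f_i\|\le CY/\rho\qquad\text{on }\operatorname{conv}(\mathcal M).$$
If $S=1$, then $G_1\equiv1$ and $\tilde f_i$ is linear.

Consider Family II. By (7) and (8), the function $h_{ik}(\kappa\Phi(u))$ is bounded by $18\rho$, has gradient norm at most $C\sqrt T$, and has Hessian norm at most $C/\ell$. On $\operatorname{conv}(\Sigma)$ we also have $\|\nabla Z\|\le3$ and $\|\nabla^2Z\|\le C/\ell$. The product rule gives $\|\nabla W_i\|\le C(\sqrt S+\sqrt T)$ and $\|\nabla^2W_i\|\le CT/\rho$. ∎

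Next we show that the gradient is large until the end of the chain is found.

**Lemma A.6.** In both families, $\|\operatorname{grad}f\|>3\epsilon$ at every point with $|s_S|<1/2$.

*Proof.* *Step 1: there is an index $J$ with $|t_J|\le0.8$ and $\partial F/\partial t_J\ge\rho_J$.*

Each link (8) is nondecreasing in both arguments on $[-1,1]^2$. Hence $H_k$ is nondecreasing in every variable, and $\partial H_k/\partial t_{k,j}\ge\rho_j$ whenever $|t_{k,j-1}|\ge0.7$.

Let $k$ be the first stage with $|s_k|<0.8$. Then $\chi_l=1$ for $l<k$. As a function of the variables of stage $k$ alone,
$$F=(1-\chi_k)H_k+\chi_kV+\mathbf 1_{k<S}\,\rho\,\psi(s_k)+\text{const}.$$
Here $V$ is a convex combination of the later $H_l$, or $0$ if $k=S$. It does not depend on stage $k$, and $|V|\le6\rho$.

If $|s_k|\le0.7$, then $\chi_k$ and its derivative vanish. Take $J=(k,j)$ for the first $j$ with $|t_{k,j}|\le0.7$. Otherwise $0.7<|s_k|<0.8$, which forces $k<S$. Then
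$$\partial F/\partial s_k\ge-12\rho\max|\chi'|+\rho\psi'(s_k)\ge\rho,$$
and we take $J=(k,T)$.

*Step 2: a tangent direction with large derivative.*

For a unit vector $v$ in the $u$-space, the vector $\xi=(zv,-\langle u,v\rangle)/\Gamma$ is tangent to $\Sigma$ and has norm at most one. We have
$$\mathrm dW[\xi]=\frac z\Gamma\langle\nabla F,v\rangle-\frac{z^2}{\Gamma^2}\langle\nabla q,v\rangle-\Big(2-\frac q\Gamma\Big)\frac{\langle u,v\rangle}{\Gamma}.$$
Lemma A.3 gives $\langle\nabla F,\nabla q\rangle=0$ and $1\le2-q/\Gamma\le2$.

Suppose that $\operatorname{dist}(u,Q)\le2\ell$. Step 1, (5) and (6) give $\|\nabla F\|\ge(1-0.8^2)/4=0.09$. For $v=\nabla F/\|\nabla F\|$, (6) yields
$$|\mathrm dW[\xi]|\ge0.99\cdot0.09-0.02>1/20.$$

Suppose instead that $\operatorname{dist}(u,Q)>2\ell$. Then $v=\nabla q$ is a unit outer normal of $Q$. Since $0\in Q$, we have $\langle u,v\rangle\ge\operatorname{dist}(u,Q)\ge\|u\|-\Gamma/100$. Therefore
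$$-\mathrm dW[\xi]\ge1-\frac{\|u\|^2}{\Gamma^2}+\frac{\|u\|}{\Gamma}-0.01\ge0.99.$$

The lift of $\xi$ to $\mathcal M$ has norm at most $\sqrt2$. In both families, then, $\|\operatorname{grad}f\|\ge100\epsilon/(20\sqrt2)>3\epsilon$. ∎

The last lemma shows that a round reveals at most one hidden index.

**Lemma A.7.** In either family, if $R<ST$, then some choice of the hidden indices gives $\mathbb E\|\operatorname{grad}f(\hat x)\|>\epsilon$.

*Proof.* Draw the $p_J$ independently and uniformly. Through the known parametrization by $\Sigma$, a query returns the germ of $W_i|_\Sigma$, up to the factor $100\epsilon$.

For $J\equiv i\pmod2$, define $W_i^J$ from $W_i$ by deleting all links with index above $J$, and by replacing $\chi(s_k)$ and $\psi(s_k)$ with zero whenever $kT>J$. This function depends only on $p_1,\dots,p_J$. We claim that $W_i=W_i^J$ near every point satisfying
$$|t_I|<1/2\qquad\text{for all }I>J.\tag{10}$$
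Indeed, (10) is an open condition under which the replaced functions vanish. Link $J+1$ has weight zero at client $i$. A link $I=(k,j)\ge J+2$ with $j\ge2$ vanishes because $\alpha(t_{I-1})=0$. If $j=1$, its multiplier $G_k$ contains the factor $\chi(t_{I-1})=0$. This proves the claim.

Let $J(i,r)$ be the element of $\{r-1,r\}$ with the parity of $i$. Consider a simulated run in which the queries of client $i$ in round $r$ are answered using $W_i^{J(i,r)}$. By induction, everything communicated before round $r$ depends only on the random seed and $p_1,\dots,p_{r-1}$. All queries of client $i$ in round $r$ therefore depend only on the seed and $p_1,\dots,p_{J(i,r)}$. The output does not depend on $p_{ST}$.

Each $\bar u_I$ has at most four coordinates of absolute value at least $1/2$. At a point that is independent of $p_I$, we thus have $\Pr(|t_I|\ge1/2)\le4/m$. By a union bound, except with probability at most
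$$4(n\tau R+1)ST/m\le1/2,$$
every simulated query satisfies (10) with $J=J(i,r)$, and the output has $|s_S|<1/2$.

On this event, induction over the queries shows that the true and simulated runs coincide. Lemma A.6 gives an expected gradient norm of at least $3\epsilon/2$. This is an average over the hidden indices, so some fixed choice attains it. ∎

**Choice of parameters.** Take $c\le1/C_0$, so that $\bar\epsilon\le D$ and $\bar\epsilon L\Delta\le D^3$. In both families set $\rho=\Delta/(\bar\epsilon S)$, which makes the gap at most $\Delta$. Consider a protocol as in the theorem.

*The smoothness term.* Let $X=L\Delta/\bar\epsilon^2$. If $X\ge1$, use Family II with $S=T=\lfloor\sqrt X\rfloor$. Its smoothness constant is at most $\bar\epsilon^2ST/\Delta\le L$. Its gradient bound is at most $(L\Delta\bar\epsilon^2)^{1/4}\le D$. Lemma A.7 gives $R\ge ST\ge X/4$. Thus, for every value of $X$,
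$$4(R+1)\ge\max\{1,X\}.\tag{11}$$

*The geometric term.* Now let
$$S=\max\Big\{1,\Big\lfloor\frac{L\Delta}{D\bar\epsilon}\Big\rfloor\Big\},\qquad U=\min\Big\{\frac{D^2}{\bar\epsilon^2},\Big(\frac{D\rho}{\gamma\bar\epsilon}\Big)^{2/3}\Big\}.$$
If $U\ge1$, use Family I with $T=\lfloor U\rfloor$. Then $\bar\epsilon Y\le D$, and the conditions on $\bar\epsilon$ give $\bar\epsilon\sqrt S\le D$. If $S=1$, the losses are linear. If $S\ge2$, then $\rho\ge D/L$, so the smoothness constant is at most $D/\rho\le L$. Lemma A.7 gives $R\ge ST\ge SU/2$.

If $U<1$, then $SU<S\le\max\{1,X\}$, and (11) applies. In both cases $4(R+1)\ge SU$.

Finally, put $B'=SD^2/\bar\epsilon^2$. Substituting $\rho$ gives
$$SU=\min\Big\{B',\Big(\frac{B'\Delta^2}{\gamma^2\bar\epsilon^2}\Big)^{1/3}\Big\}.$$
Since $S\ge\frac13\big(1+L\Delta/(D\bar\epsilon)\big)$, we have $B'\ge B/(3C_0^3)$. Hence $SU\ge R_{\rm geo}/(3C_0^3)$. Together with (11), this proves the theorem for a sufficiently small $c$. ∎

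### A.4 Proof of Theorem 4.4

The vector field in Algorithm 1 is smooth and tangent to the compact manifold, so the curve $c$ exists. Its speed is at most $\ell$. Put $A_r=P_{y^r}P_{x^r}^\perp=(P_{y^r}-P_{x^r})P_{x^r}^\perp$. Lemma A.1 gives $\|A_r\|\le\theta_r\le\theta$. Define
$$a^r=\nabla f(x^r),\qquad e^r=a^r-\nu^r,\qquad\xi^r=v^r-\operatorname{grad}f(x^r),\qquad\zeta^r=w^r-\operatorname{grad}f(y^r).$$
Both noise vectors have second moment at most $\bar\sigma^2:=\sigma^2/(n\tau b)$.

Since $a^r-g^r=P_{x^r}^\perp e^r-\xi^r$, the prediction error satisfies
$$\mathrm{err}_r:=\|\operatorname{grad}f(y^r)-P_{y^r}g^r\|\le\|A_re^r\|+L\ell+\|\xi^r\|.\tag{12}$$
Similarly, $w^r-P_{y^r}g^r=A_re^r+q^r$, where $\|q^r\|\le L\ell+\|\xi^r\|+\|\zeta^r\|$.

**Tracking.** Suppose that $\theta_r>0$. The update reads $\nu^{r+1}=\Pi(\nu^r+\theta_r^{-2}A_r^\top(A_re^r+q^r))$. Since $\Pi$ is nonexpansive and fixes $a^r$,
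$$\begin{aligned}\|a^r-\nu^{r+1}\|^2&\le\|e^r\|^2-2\theta_r^{-2}\langle A_re^r,A_re^r+q^r\rangle+\theta_r^{-2}\|A_re^r+q^r\|^2\\&=\|e^r\|^2-\theta_r^{-2}\big(\|A_re^r\|^2-\|q^r\|^2\big).\end{aligned}$$
The vectors $e^{r+1}$ and $a^r-\nu^{r+1}$ have norm at most $2D$ and differ by at most $L\ell$. Therefore
$$\|A_re^r\|^2\le\|q^r\|^2+\theta_r^2\big(\|e^r\|^2-\|e^{r+1}\|^2+4DL\ell\big).$$
This also holds if $\theta_r=0$, since then $A_r=0$. As $\theta_r$ is nondecreasing, summation by parts gives
$$\sum_{r=1}^K\theta_r^2\big(\|e^r\|^2-\|e^{r+1}\|^2\big)\le\sum_{r=1}^K(\theta_r^2-\theta_{r-1}^2)\|e^r\|^2\le4D^2\theta^2.$$
These inequalities hold on every sample path. Also $\mathbb E\|q^r\|^2\le(L\ell+2\bar\sigma)^2$. Jensen's inequality and (12) now yield
$$\frac1K\sum_{r=1}^K\mathbb E\,\mathrm{err}_r\le2L\ell+3\bar\sigma+2\theta\sqrt{D^2/K+DL\ell}.\tag{13}$$

**Descent.** Along the curve of iteration $r$, write $p=P_cg^r$. Using $\|p\|^2/\sqrt{\|p\|^2+\delta^2}\ge\|p\|-\delta$, we get
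$$\begin{aligned}(f\circ c)'&\le-\ell(\|p\|-\delta)+\ell\|\operatorname{grad}f(c)-p\|\\&\le-\ell\|\operatorname{grad}f(c)\|+\ell\delta+2\ell\|\operatorname{grad}f(c)-p\|.\end{aligned}$$
Integrating over $[0,1]$ is the same as averaging over the random time that defines $y^r$. Thus
$$\mathbb E\|\operatorname{grad}f(y^r)\|\le\frac{\mathbb E[f(x^r)-f(x^{r+1})]}{\ell}+\delta+2\,\mathbb E\,\mathrm{err}_r.$$
Averaging over $r$ and applying (13) proves (4).

**Parameters.** With the stated choices, each of the first three terms in (4) is at most $\epsilon/5$. We also have $D^2/K+DL\ell\le5B\epsilon^2/K$. The fourth term is therefore at most $\epsilon/5$ provided that $2000\,\theta^2B\le K$.

If $R_{\rm geo}=B$, this follows from $\theta\le1$. Otherwise, $\theta\le5\Delta/(2\gamma\epsilon K)$ gives $2000\,\theta^2B\le12500R_{\rm geo}^3/K^2\le K$. ∎

### A.5 Proof of Theorem 4.5

Let $e=\nabla f(x)-g$. Both updates preserve $P_xe=0$, and initially $\|e\|\le D$. Since $y$ is a nearest point to $x-g/\lambda$,
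$$\langle g,y-x\rangle\le-\lambda s^2/2,\qquad\|P_yg\|\le\lambda s.\tag{14}$$

**Rejections.** We show that every rejection satisfies
$$\langle e,w\rangle\ge\beta,\qquad\frac{\beta}{\|P_x^\perp w\|}\ge\frac{\max\{\epsilon,\lambda\gamma\}}{32}.\tag{15}$$
The first inequality also ensures that $P_x^\perp w\ne0$.

Suppose that $\lambda s>\epsilon/4$. The descent test has failed, so (14) and $\lambda\ge4L$ give
$$\langle e,y-x\rangle\ge f(y)-f(x)-\frac{Ls^2}{2}+\frac{\lambda s^2}{2}\ge\frac{\lambda s^2}{8}=\beta.$$
By (3), $\|P_x^\perp w\|\le\min\{s,s^2/(4\gamma)\}$, and (15) follows.

Suppose that $\lambda s\le\epsilon/4$. Then $w$ is a unit tangent vector at $y$, and
$$\langle e,w\rangle\ge\|\operatorname{grad}f(y)\|-Ls-\lambda s\ge\epsilon/2=\beta.$$
By Lemma A.1, $\|P_x^\perp w\|\le\min\{1,s/\gamma\}$, and (15) follows again.

Expanding the square, we see from (15) that a rejection lowers $\|e\|^2$ by at least $\beta^2/\|P_x^\perp w\|^2\ge2^{-10}\max\{\epsilon,\lambda\gamma\}^2$.

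**Acceptances.** An acceptance lowers $f$ by at least
$$\lambda s^2/4\ge\max\{\epsilon^2/(64\lambda),\ \epsilon s/16\}.$$
The accepted steps thus have total length at most $16\Delta/\epsilon$. The new error is $P_y^\perp\nabla f(y)-\Pi(P_y^\perp g)$, whose norm is at most $\min\{2D,\|e\|+Ls\}$. So $\|e\|^2$ grows by at most $4DLs$. Consequently,
$$\sum_{\text{rejections}}\max\{\epsilon,\lambda\gamma\}^2\le2^{10}\big(D^2+64DL\Delta/\epsilon\big)\le2^{16}B\epsilon^2.\tag{16}$$

**Counting.** The parameter $\lambda$ moves between neighboring levels of the form $2^j\lambda_0$, $j\ge0$. Fix a level $\bar\lambda=2^j\lambda_0$ and put
$$N_1=\frac{2^{16}B\epsilon^2}{\max\{\epsilon,\bar\lambda\gamma\}^2},\qquad N_2=\frac{64\bar\lambda\Delta}{\epsilon^2}.$$

- By (16), at most $N_1$ rejections occur at levels $\lambda\ge\bar\lambda$.
- Each acceptance at a level $\lambda>\bar\lambda$ reverses a distinct earlier rejection of this kind. There are at most $N_1$ of these.
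- By the decrease in $f$, at most $N_2$ acceptances occur at levels $\lambda\le\bar\lambda$.
- All but at most $j$ rejections at levels $\lambda<\bar\lambda$ are reversed by such an acceptance. There are at most $N_2+j$ of these.

Since $j\le\bar\lambda/\lambda_0\le\bar\lambda\Delta/\epsilon^2$, the algorithm stops after $O(1+N_1+N_2)$ rounds.

The choice $\bar\lambda=\lambda_0$ gives $O(1+L\Delta/\epsilon^2+B)$. Choosing instead the smallest level that is at least $(B\epsilon^4/(\gamma^2\Delta))^{1/3}$ gives $O\big(1+L\Delta/\epsilon^2+(B\Delta^2/(\gamma^2\epsilon^2))^{1/3}\big)$. The smaller of these two bounds is the claim. ∎
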